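\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cL}{\mathcal{L}}

\title{Collapsibility and Minimal Separators: A Direct Proof via Odds Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graphical model is collapsible onto a set of variables when maximum likelihood fitting commutes with marginalization to that set. \citet{heng2025} showed that this happens exactly when each non-adjacent pair in the set has a minimal separator inside the set. Their proof rests on two earlier characterizations of collapsibility. This note proves the theorem from the definitions, by examining the odds ratios of one pair of variables at a time. A separator makes these ratios equal to one in the margin, and a one-line likelihood comparison then gives sufficiency. A path that cannot be blocked gives an explicit table of positive counts on which collapsibility fails.

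\medskip
\noindent\emph{Some key words:} Collapsibility; Graphical model; Minimal separator; Odds ratio.
\end{abstract}

\section{Introduction}

An analyst interested in a few factors of a large contingency table can fit a model and then sum over the other factors, or sum first and fit a smaller model. Collapsibility is the property that the two answers agree. \citet{asmussen1983} characterized it for hierarchical log-linear models, and \citet{frydenberg1990} did so for graphical models with discrete and continuous variables.

\citet{madigan1990} asked for the smallest collapsible set containing given variables and found it for decomposable models. Algorithms for general graphs are due to \citet{wang2011} and \citet{heng2023}. More recently, \citet{heng2025} based an algorithm on the theorem that a graphical model is collapsible onto $A$ exactly when each non-adjacent pair in $A$ has a minimal separator inside $A$. Their printed proof is one paragraph long because each direction imports a characterization from \citet{asmussen1983}. Necessity uses the criterion that separations between subsets of $A$ survive when the separator is intersected with $A$. Sufficiency uses the criterion that every connected component outside $A$ has a complete boundary. All of the statistical work lies in those two results.

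The proof given here uses neither criterion, and does not reprove them on the way. Both the separator condition and membership of a graphical model are conditions on non-adjacent pairs, so they can be compared one pair at a time. There is no need for complete boundaries, a decomposition formula for the estimate, the likelihood equations or induction. The argument allows any numbers of levels and tables with empty cells.

The tools are classical, and the contribution is the short route through them. Lemma~\ref{lem:pair} is the Hammersley--Clifford theorem with its usual proof, and the factorization across a separator is the usual proof of the global Markov property; see \citet[Ch.~3]{lauritzen1996}. The link between margins of estimates and margins of models is due to \citet{asmussen1983}. Changing a margin while keeping the conditional distribution is the idea of a cut \citep{barndorff1978}, applied to collapsibility by \citet{frydenberg1990}. Carrying dependence along a single path is a familiar way of showing that graph separation cannot be improved; see \citet{geiger1993}, \citet{becker2000} and, for margins, \citet{yeung2019} for results of this kind. The sum along the path is evaluated as in the high-temperature expansion of an Ising chain.

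\section{Graphical log-linear model and pairwise representation}

Let $G=(V,E)$ be a finite undirected graph whose vertices are classifying factors. Factor $v$ has levels $0,1,\ldots,r_v-1$, where $r_v\ge2$. A cell is a vector $i=(i_v)_{v\in V}$ of levels, and $i_A$ is its restriction to $A\subseteq V$. The margin $p_A$ of a function $p$ is obtained by summing over $i_{V\setminus A}$. A function of $i_A$ is also regarded as a function of $i$.

The subgraph induced by $A$ is $G_A$, and a set is \emph{complete} if its vertices are pairwise adjacent. Paths have distinct vertices. For distinct non-adjacent $x$ and $y$, an \emph{$xy$-separator} is a subset of $V\setminus\{x,y\}$ that meets every path from $x$ to $y$. It is \emph{minimal} if none of its proper subsets is an $xy$-separator.

The \emph{graphical model} $\cL$ consists of the probabilities
\[
p(i)=\prod_{C\ \mathrm{complete}}\psi_C(i_C),\qquad \psi_C>0 .
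\]
The marginal model $\cL_A$ is obtained by replacing each $C$ by $C\cap A$, so it is the graphical model of $G_A$.

Let $R_vf(i)$ be the value of $f$ at the cell obtained from $i$ by resetting $i_v$ to $0$, and put $\Delta_vf=f-R_vf$. These operators all commute. The quantity $\Delta_x\Delta_y\log p$ is a log odds ratio of $x$ and $y$ given the other factors. The following textbook fact restates the definition of $\cL$ in these terms.

\begin{lemma}\label{lem:pair}
A positive probability $p$ belongs to $\cL$ if and only if $\Delta_x\Delta_y\log p=0$ for every non-adjacent pair $x,y$.
\end{lemma}

\begin{proof}
A complete set $C$ omits $x$ or $y$, so $\Delta_x\Delta_y\log\psi_C=0$. Conversely, in
\[
\log p=\prod_{v\in V}(\Delta_v+R_v)\log p=\sum_{C\subseteq V}\ \prod_{v\in C}\Delta_v\prod_{v\notin C}R_v\,\log p,
\]
the term indexed by $C$ depends only on $i_C$, and it vanishes if $C$ contains a non-adjacent pair.
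\end{proof}

\section{Collapsible sets and minimal separators}

\subsection{Collapsible set}

A table $N$ of counts with total $n\ge1$ has multinomial likelihood
\[
\Lambda(p)=\prod_i p(i)^{N(i)},\qquad 0^0=1 .
\]
If $q$ is a probability on the cells $i_A$, the same expression $\Lambda(q)$ is its likelihood for the marginal table $N_A$. The maximum likelihood estimates $\hat p$ and $\hat p_{\cL_A}$ maximize $\Lambda$ over the closures of $\cL$ and $\cL_A$, respectively; closures are taken to allow for empty cells. The model is \emph{collapsible onto} $A$ if the margin $\hat p_A$ of $\hat p$ equals $\hat p_{\cL_A}$ for every table.

\begin{remark}
The definition presupposes the standard fact that the estimates exist and are unique. For completeness, a maximizer exists by compactness, and the maximum is positive because $\cL$ contains the uniform distribution. If $p$ and $p'$ are maximizers, both are positive on occupied cells, so $c=\sum_i\{p(i)p'(i)\}^{1/2}>0$. As $\cL$ is closed under normalized geometric means, $(pp')^{1/2}/c$ lies in its closure. Its likelihood is $c^{-n}\Lambda(p)$, so $c\ge1$ and $\sum_i\{p(i)^{1/2}-p'(i)^{1/2}\}^2=2-2c\le0$.
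\end{remark}

\subsection{Separator characterization via odds ratios}

\begin{theorem}[\citealp{heng2025}, Theorem 1]\label{thm:main}
For $A\subseteq V$, the graphical model $\cL$ is collapsible onto $A$ if and only if every non-adjacent pair $x,y\in A$ has a minimal $xy$-separator contained in $A$.
\end{theorem}

\begin{proof}
Every separator contains a minimal one. The condition on $x,y$ therefore says just that $S=A\setminus\{x,y\}$ is an $xy$-separator.

\smallskip
\emph{Sufficiency.} Let $p\in\cL$, and let $x,y\in A$ be non-adjacent. Let $X$ be the connected component of $G_{V\setminus S}$ containing $x$, and let $Y=V\setminus(S\cup X)$, which contains $y$. No complete set meets both $X$ and $Y$, so $p(i)=g(i_X,i_S)h(i_Y,i_S)$ with $g,h>0$. Summing over the factors in $X\setminus\{x\}$ and $Y\setminus\{y\}$ gives
\[
p_A(i_A)=\tilde g(i_x,i_S)\,\tilde h(i_y,i_S).
\]
Thus $\Delta_x\Delta_y\log p_A=0$ for every such pair, and $p_A\in\cL_A$ by Lemma~\ref{lem:pair}.

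For any $q\in\cL_A$, it follows that $pq/p_A$ is a product of positive functions on complete sets. It sums to one, since its margin is $q$, so it belongs to $\cL$. Hence
\begin{equation}\label{eq:swap}
\Lambda(p)\Lambda(q)=\Lambda(pq/p_A)\Lambda(p_A)\le\Lambda(\hat p)\Lambda(p_A).
\end{equation}
Let $p\to\hat p$ and $q\to\hat p_{\cL_A}$, and cancel $\Lambda(\hat p)>0$. Then $\hat p_A$ lies in the closure of $\cL_A$ and $\Lambda(\hat p_{\cL_A})\le\Lambda(\hat p_A)$, so $\hat p_A=\hat p_{\cL_A}$.

\smallskip
\emph{Necessity.} Suppose that non-adjacent $x,y\in A$ are joined by a path $x=v_0,v_1,\ldots,v_k=y$ that avoids $S$, so that its interior lies outside $A$. Let $s_j$ be $1$, $-1$ or $0$ according as $i_{v_j}$ is $0$, $1$ or larger, and take the table of positive counts
\begin{equation}\label{eq:path}
N(i)=\prod_{j=1}^k(2+s_{j-1}s_j).
\end{equation}
This is a product over edges of $G$. The unrestricted maximizer $N/n$ of $\Lambda$ therefore lies in $\cL$, and $\hat p=N/n$.

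Expanding \eqref{eq:path} gives one term for each set of edges of the path. Unless the set is empty or contains every edge, some interior vertex $v_j$ lies on exactly one of its edges. The term is then linear in $s_j$ and sums to zero over $i_{v_j}$. Only $2^k$ and $s_0s_1^2\cdots s_{k-1}^2s_k$ contribute to the margin, so
\[
\hat p_A=a+b\,s_0s_k
\]
with constants $a,b>0$, and $a>b$ because $\hat p_A$ is positive. At $i_x=i_y=1$,
\[
\Delta_x\Delta_y\log\hat p_A=2\log\frac{a+b}{a-b}\ne0 .
\]
By Lemma~\ref{lem:pair} and continuity, $\hat p_A$ is outside the closure of $\cL_A$, and so differs from $\hat p_{\cL_A}$.
\end{proof}

\begin{example}
Let $G$ be the path $x,v,y$ with binary factors, and let $A=\{x,y\}$. The margin of table \eqref{eq:path} is $8+2s_0s_2$, with counts $10$ on the diagonal and $6$ off it. Fitting and then summing gives probability $5/16$ to each diagonal cell. Summing and then fitting the independence model $\cL_A$ gives $1/4$.
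\end{example}

\begin{remark}
Sufficiency was proved for all tables, while necessity used a table without empty cells. The theorem is therefore unchanged if collapsibility is required only for positive tables, or only when the estimates are positive. The proof also establishes it when collapsibility is defined to mean that $p_A\in\cL_A$ for all $p\in\cL$.
\end{remark}

\begin{remark}
The same argument covers Gaussian graphical models, for samples on which $\hat p$ exists. If $p$ has concentration matrix $K$, then $\Delta_x\Delta_y\log p=-K_{xy}i_xi_y$, so Lemma~\ref{lem:pair} is the definition of the model. For sufficiency, replace sums by integrals and take $p=\hat p$; the density $pq/p_A$ is Gaussian because its logarithm is quadratic. For necessity, put a standard Gaussian random walk, with a standard normal first value, on $v_0,\ldots,v_k$, and independent standard normal variables elsewhere. This distribution lies in $\cL$ and is the estimate for any sample with the same mean and covariance. In its margin, $x$ and $y$ are correlated and jointly independent of the rest of $A$, so the margin is not in $\cL_A$.
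\end{remark}

\subsection{Consequences for minimal separator absorption}

The proof of Theorem~\ref{thm:main} is complete. The separation property from which \citet{heng2025} started, and the correctness of their algorithm, can now be deduced from it.

\begin{corollary}\label{cor:all}
Let $\cL$ be collapsible onto $A$, let $H$ be an induced subgraph of $G$, and let $x,y\in A$ be non-adjacent vertices of $H$. If $Z$ is an $xy$-separator in $H$, then so is $Z\cap A$. In particular, $A$ contains every minimal $xy$-separator in $H$.
\end{corollary}

\begin{proof}
Take a path from $x$ to $y$ in $H$ and delete its vertices outside $A$. No subset of $A$ separates two consecutive remaining vertices, so they are adjacent by Theorem~\ref{thm:main}. The remaining vertices thus form a path in $H$, which must meet $Z$. The original path therefore meets $Z\cap A$.
\end{proof}

Given any target set $A$, the close minimal separator absorption algorithm of \citet{heng2025} treats each connected component $M$ of $G_{V\setminus A}$ separately, starting from $B_M=A$. While some non-adjacent $x,y\in B_M$ are joined by a path with interior in $M\setminus B_M$, it adds to $B_M$ minimal $xy$-separators of $G_{A\cup M}$. It chooses those consisting of neighbours of $x$ or of neighbours of $y$, but that choice plays no part below. The output is $B=A\cup\bigcup_MB_M$.

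\begin{theorem}[\citealp{heng2025}, Theorem 2]
The model $\cL$ is collapsible onto $B$, and $B$ lies in every set $D\supseteq A$ onto which $\cL$ is collapsible.
\end{theorem}

\begin{proof}
Each step absorbs an interior vertex of the path, so the algorithm stops. Suppose that a path has non-adjacent ends in $B$ and interior outside $B$. Its interior lies in a single component $M$, and its ends lie in $B\cap(A\cup M)=B_M$, contrary to the stopping rule. Theorem~\ref{thm:main} therefore gives collapsibility onto $B$. Finally, $B_M\subseteq D$ holds at the start, and each step preserves this inclusion by Corollary~\ref{cor:all}, applied to $D$ and $H=G_{A\cup M}$.
\end{proof}

The existence and uniqueness of the minimal collapsible set, due to \citet{wang2011}, follow from this argument and need not be assumed.

\section{Discussion}

The separator theorem of \citet{heng2025} comes down to a statement about one pair: $x$ and $y$ have unit conditional odds ratios in the $A$-margin of every member of $\cL$ exactly when $A\setminus\{x,y\}$ separates them. Inequality \eqref{eq:swap} carries one half of this statement over to estimates, and table \eqref{eq:path} carries the other.

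The reduction to pairs is available because the model is graphical. A general hierarchical model may omit a higher-order interaction among factors that are pairwise adjacent, and Lemma~\ref{lem:pair} then fails. For those models the more general theorem of \citet{asmussen1983} is still needed. Models mixing discrete and continuous variables \citep{frydenberg1990} lie outside Theorem~\ref{thm:main} and are not treated here.

\end{document}
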